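# A short proof of the variance convergence theorem for particle swarm optimization with fixed best positions, and a corrected swarm convergence theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Luo and Yang determined the parameter tuples $\{\omega,c_1,c_2\}$ for which the variance of a particle's position in standard particle swarm optimization (PSO) converges when the best positions are fixed, and they computed its limit. This letter proves their theorem in full from one quadratic identity and one orthogonal sum, without a characteristic equation. Their further claim, that the swarm converges in mean square to its best position for an arbitrary objective, is known to be false. We prove a corrected version for bounded initial states and continuous objectives with bounded sublevel sets. If the objective is strictly quasiconvex, or if the swarm's best position tends to the unique global minimizer, then the distance from each particle to the current best position tends to zero in mean square. This holds for every tuple in the variance convergence region with $c_2>0$.

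## 1. Introduction

Particle swarm optimization, introduced by Kennedy and Eberhart [6], minimizes a function with a population of moving points. Each point keeps a fraction $\omega$ of its velocity. It is also pulled, with random strengths scaled by $c_1$ and $c_2$, toward its own best position and the best position of the swarm.

Jiang, Luo and Yang [5] analyzed this motion with its randomness retained. Their Theorem 3 gives the exact condition for convergence of the variance when both best positions are fixed, together with the limit. Their Theorem 5 asserts mean square convergence of the whole swarm on a smaller parameter region, for any objective. Lehre and Witt [7] refuted that assertion, so it cannot be proved as printed. They regarded it as plausible for functions such as the sphere function, but left this unproved. We therefore prove Theorem 3 at full strength, and Theorem 5 under additional hypotheses.

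The proof of the variance theorem in [5] derives an inhomogeneous third-order recurrence and locates the roots of a cubic by cases. A separate estimate shows that the resulting condition also makes the expectation converge. Later treatments include Poli's moment analysis [9] and, as reported in [7], a derivation of the same region from linear matrix inequalities [13]. Gerwien et al. [4] combine Lyapunov functions with quantifier elimination. Andriciuc et al. [1, Lemma 2.1] verify four Schur–Jury inequalities for $c_1=c_2$, allowing negative $\omega$ as well. In the more general models of [2,3], sufficiency of the explicit condition is checked numerically.

Here the position is written as a vanishing transient plus a sum of uncorrelated responses to random impulses. One telescoping identity then gives sufficiency, necessity and the limit. The whole proof consists of Section 2.2, Theorem 1 and Section 3.2. Both tools are classical. Shaikhet [12] obtained exact mean square stability criteria from Lyapunov functionals, and the criterion in Theorem 1 is not claimed as new. Series expansions are standard for autoregressions with random coefficients [8]. The simplification comes from combining them, so that the recurrence for the variance is never needed.

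Sections 3.3 and 3.4 treat the actual algorithm, in which both best positions are updated. We use the familiar device of prescribing the random numbers approximately for finitely many steps; compare Schmitt and Wanka [11]. The idea that particles must visit the region between distinct attractors appears in the discussion of swarm convergence by Raß et al. [10, Section 4.7].

An *initial state* is any square-integrable choice of positions and velocities, independent of the random numbers drawn later. A sequence of moments is *guaranteed to converge* if it has one and the same finite limit for all initial states. We write $|\cdot|$ for the Euclidean norm and $\|Y\|=(E|Y|^2)^{1/2}$. Theorems 3–5 are numbered to match their counterparts in [5].

## 2. Particle swarm optimization algorithm

### 2.1. Standard algorithm

Let $F:\mathbb R^D\to\mathbb R$ be the objective, and let $\omega,c_1,c_2\ge0$. Particle $i\in\{1,\dots,M\}$ has position $X_i(t)$, velocity $V_i(t)$ and personal best $P_i(t)$. The global best is $G(t)$. Step $t\ge1$ is

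$$
\begin{aligned}
V_i(t+1)&=\omega V_i(t)+c_1r_{1,i}(t)\big(P_i(t)-X_i(t)\big)+c_2r_{2,i}(t)\big(G(t)-X_i(t)\big),\\
X_i(t+1)&=X_i(t)+V_i(t+1).
\end{aligned}\tag{1}
$$

Products of vectors are taken coordinatewise. All coordinates of all the vectors $r_{1,i}(t),r_{2,i}(t)$ are independent and uniform on $[0,1]$.

Initially $P_i(1)=X_i(1)$, and a new position replaces $P_i$ exactly when its objective value is strictly smaller. The point $G(t)$ is a best one among the $P_i(t)$. It too is replaced only on strict improvement, with ties between new candidates broken by index. We put $X_i(0)=X_i(1)-V_i(1)$.

### 2.2. One-dimensional algorithm

Suppose first that the best positions are fixed. Consider one coordinate $X_t$ of one particle, and let $p,g$ be the corresponding coordinates of $P_i,G$. Put

$$\mu=\frac{c_1p+c_2g}{c_1+c_2},\qquad Y_t=X_t-\mu,$$

with $\mu=g$ if $c_1=c_2=0$. Eliminating the velocity from (1) gives

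$$Y_{t+1}=a_tY_t-\omega Y_{t-1}+Q_t,\tag{2}$$

where

$$a_t=1+\omega-c_1r_{1,t}-c_2r_{2,t},\qquad Q_t=c_1r_{1,t}(p-\mu)+c_2r_{2,t}(g-\mu).$$

The pairs $(a_t,Q_t)$ are independent and identically distributed, $EQ_t=0$, and

$$\psi:=Ea_t=1+\omega-\frac{c_1+c_2}{2},\qquad R:=\operatorname{Var}a_t=\frac{c_1^2+c_2^2}{12},$$

$$q:=EQ_t^2=\frac16\Big(\frac{c_1c_2}{c_1+c_2}\Big)^2(g-p)^2,$$

with $q=0$ if $c_1=c_2=0$. Define

$$\Delta=(1-\omega)\big((1+\omega)^2-\psi^2\big)-(1+\omega)R.\tag{3}$$

Expanding shows that this is the quantity called $f(1)$ in [5]:

$$\Delta=-(c_1+c_2)\omega^2+\Big(\frac{c_1^2+c_2^2}{6}+\frac{c_1c_2}{2}\Big)\omega+c_1+c_2-\frac{c_1^2+c_2^2}{3}-\frac{c_1c_2}{2}.$$

The homogeneous form of (2) is

$$W_{t+1}=a_tW_t-\omega W_{t-1}.\tag{4}$$

Let $h_{s,t}$, $t\ge s$, be its solution with $h_{s,s}=0$ and $h_{s,s+1}=1$. We call $h_t=h_{0,t}$ the *impulse response*. The variable $h_{s,t}$ depends only on $a_{s+1},\dots,a_{t-1}$, and it has the distribution of $h_{t-s}$. By linearity,

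$$Y_t=W_t+\sum_{s=1}^{t-1}Q_sh_{s,t},\tag{5}$$

where $W$ solves (4) with $W_0=Y_0$ and $W_1=Y_1$. Formula (5) is algebraic, so it holds for any forcing sequence in place of $Q_s$.

## 3. Convergence analysis

We begin with an auxiliary theorem on Eq. (4).

**Theorem 1.** *Let $\omega\ge0$. Let the $a_t$ be any independent, identically distributed variables with mean $\psi$ and finite variance $R$, and define $\Delta$ by (3). Then $Eh_t^2\to0$ if and only if $\omega<1$ and $\Delta>0$. In that case $EW_t^2\to0$ for every initial state, and*

$$\sum_{t\ge1}Eh_t^2=\frac{1+\omega}{\Delta}.\tag{6}$$

**Proof.** Let

$$H(x,y)=(1+\omega)(x^2+\omega^2y^2)-2\psi\omega xy.$$

For fixed $x,y$, the variable $a_tx-\omega y$ has mean $\psi x-\omega y$ and variance $Rx^2$. Hence

$$
\begin{aligned}
EH(a_tx-\omega y,\,x)&=\big[(1-\omega)\psi^2+(1+\omega)(R+\omega^2)\big]x^2-2\psi\omega xy+(1+\omega)\omega^2y^2\\
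&=H(x,y)-\Delta x^2.
\end{aligned}
$$

Since $a_t$ is independent of $(W_t,W_{t-1})$, summing over $t$ gives

$$\Delta\sum_{t=1}^nEW_t^2=EH(W_1,W_0)-EH(W_{n+1},W_n).\tag{7}$$

Suppose $\omega<1$ and $\Delta>0$. Then $|\psi|<1+\omega$ by (3), so $H\ge0$. The sums in (7) are therefore bounded, and $EW_t^2\to0$. In particular $Eh_t^2\to0$.

Conversely, suppose $Eh_t^2\to0$. For $W=h$, the right side of (7) tends to $H(1,0)=1+\omega$. This proves both $\Delta>0$ and (6). The means $m_t=Eh_t$ tend to zero and satisfy $m_{t+1}=\psi m_t-\omega m_{t-1}$. By induction $m_{t+1}^2-m_{t+2}m_t=\omega^t$, so $\omega<1$. □

### 3.1. Convergence analysis of the expectation

**Theorem 2.** *Let $\omega,c_1,c_2\ge0$ and fix $p,g$. Then $EX_t$ is guaranteed to converge if and only if $\omega<1$ and $0<c_1+c_2<4(1+\omega)$. The limit is $\mu$.*

**Proof.** The sequence $EY_t$ solves (4) with the constant coefficient $\psi$. Zero is a solution, so a common limit must be zero. Theorem 1 with $R=0$ gives the condition $\omega<1$, $|\psi|<1+\omega$, which is the stated one. □

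This is Theorem 1 of [5]. It is not needed for the variance.

### 3.2. Convergence analysis of the variance

**Theorem 3.** *Let $\omega,c_1,c_2\ge0$ and fix $p,g$. Then $\operatorname{Var}X_t$ is guaranteed to converge if and only if $\omega<1$, $c_1+c_2>0$ and $\Delta>0$. In that case*

$$\lim_{t\to\infty}\operatorname{Var}X_t=\frac16\Big(\frac{c_1c_2}{c_1+c_2}\Big)^2(g-p)^2\,\frac{1+\omega}{\Delta}.$$

**Proof.** In the sum in (5), $Q_s$ has mean zero, while $h_{s,t}$ and all later terms depend only on steps after $s$. The terms are therefore centered and orthogonal, and

$$\operatorname{Var}(Y_t-W_t)=q\sum_{k=1}^{t-1}Eh_k^2.\tag{8}$$

Under the stated conditions, Theorem 1 shows that $\|W_t\|\to0$ and that (8) tends to $q(1+\omega)/\Delta$. So $\operatorname{Var}X_t=\operatorname{Var}Y_t$ has this limit.

Conversely, suppose the variance is guaranteed to converge. If $q>0$, take $Y_0=Y_1=0$. Then $W=0$, and (8) forces $Eh_t^2\to0$. If $q=0$, the same initial state shows that the common limit is zero. Taking instead $Y_0=0$ and $Y_1=\pm1$ with equal probabilities gives $Eh_t^2=\operatorname{Var}X_t\to0$.

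In both cases Theorem 1 gives $\omega<1$ and $\Delta>0$. Finally, $c_1=c_2=0$ would give $\Delta=0$. □

### 3.3. Convergence analysis of the personal best

From now on the best positions are updated as in Section 2.1. The proof of Theorem 4 in [5] infers from a variance bound that a particle hits the global best exactly with positive probability. Lehre and Witt [7] identified this error and gave a counterexample with a discontinuous objective.

Continuity alone does not repair the statement. Take $D=1$ and $F(x)=\max\{|x|-1,0\}$, and start two particles at rest at $0$ and $1$. No best position ever changes, so one particle has $|g-p|=1$ forever. The tuple $\omega=0.6$, $c_1=c_2=1.7$ satisfies the hypothesis $0<\Delta<c_2^2(1+\omega)/6$ of Theorems 4 and 5 in [5]. Yet by Theorem 3 that particle's variance has a positive limit.

We work under the following assumption.

**(A)** *The parameters satisfy $0\le\omega<1$, $c_1\ge0$, $c_2>0$ and $\Delta>0$. The objective $F$ is continuous with bounded sublevel sets. The initial positions and velocities are bounded by a constant.*

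Fix a particle, and write $X_t,P_t,G_t$ for the vectors $X_i(t),P_i(t),G(t)$. Under (A), all best positions lie in a fixed closed ball $K$. Also

$$F(G_t)\le F(P_t)\le F(X_t).\tag{9}$$

The sequences $F(G_t)$ and $F(P_t)$ are nonincreasing and bounded. Let $\ell=\lim F(P_t)$, which is a random variable.

Three lemmas prepare the result. The first says that a particle follows slowly moving best positions.

**Lemma 1.** *Under (A), $\sup_t\|X_t\|<\infty$. If $c_1(P_t-G_t)\to0$ and $G_{t+1}-G_t\to0$ in probability, then $\|X_t-G_t\|\to0$.*

**Proof.** Put $G_0=G_1$. Each coordinate $Y_t$ of $X_t-G_t$ satisfies (2), with $Q_t$ replaced by the corresponding coordinate of

$$B_t=c_1r_{1,t}(P_t-G_t)+\omega(G_t-G_{t-1})-(G_{t+1}-G_t).$$

The vectors $B_s$ are uniformly bounded. Each is determined by the end of step $s$, so it is independent of $h_{s,t}$. Thus (5) gives

$$\|Y_t\|\le\|W_t\|+\sum_{k=1}^{t-1}\|h_k\|\,\|B_{t-k}\|.\tag{10}$$

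Now $\lambda^{k-1}h_k$ is the impulse response for the coefficients $\lambda a_t$ and $\lambda^2\omega$. These still satisfy the strict inequalities of Theorem 1 for some $\lambda>1$. Hence $\|h_k\|=O(\lambda^{-k})$ is summable. Since $\|W_t\|\to0$, (10) proves boundedness. Under the additional hypotheses $\|B_t\|\to0$, so (10) tends to zero by dominated convergence. □

The second lemma replaces the exact hit used in [5] by a close approach.

**Lemma 2.** *Assume (A), let $u\in\{0,1\}$, and put*

$$Z_t=\frac{uc_1P_t+c_2G_t}{uc_1+c_2}.$$

*If $Z_{t+1}-Z_t\to0$ in probability, then $\max\{F(P_t)-F(Z_t),0\}\to0$ in probability.*

**Proof.** Put $U_t=X_t-Z_t$ and $b=1+\omega-(uc_1+c_2)/2$. For $t\ge2$, Eq. (1) gives $U_{t+1}=bU_t-\omega U_{t-1}+e_t$, where

$$e_t=c_1\big(r_{1,t}-\tfrac u2\big)(P_t-X_t)+c_2\big(r_{2,t}-\tfrac12\big)(G_t-X_t)+\omega(Z_t-Z_{t-1})-(Z_{t+1}-Z_t).$$

We have $-(1+\omega)<\psi\le b<1+\omega$. By Theorem 1 with the constant coefficient $b$, solutions of the recurrence without $e_t$ tend to zero. By linearity they do so uniformly over bounded initial values.

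Fix $\varepsilon,L>0$, and consider the event

$$A_t=\{F(P_t)\ge F(Z_t)+2\varepsilon,\ |X_{t-1}|\le L,\ |X_t|\le L\}.$$

Choose $\rho>0$ so that $F(x)\le F(z)+\varepsilon$ whenever $z\in K$ and $|x-z|\le3\rho$. Choose $N$ so that $N$ steps without $e_t$ lead to a value of norm at most $\rho$ from every pair $(U_{t-1},U_t)$ allowed by the bound $L$.

On $A_t$, the positions $X_t,\dots,X_{t+N}$ are bounded by a constant independent of $t$. Hence there is $\eta>0$, also independent of $t$, such that $|U_{t+N}|\le2\rho$ and $|Z_{t+N}-Z_t|\le\rho$ on $A_t$ whenever:

1. in steps $t,\dots,t+N-1$, all coordinates of this particle's $r_1$ and $r_2$ are within $\eta$ of $u/2$ and $1/2$, respectively;
2. $|Z_{s+1}-Z_s|\le\eta$ for $t-1\le s<t+N$.

In that case

$$F(P_{t+N})\le F(X_{t+N})\le F(Z_t)+\varepsilon\le F(P_t)-\varepsilon.$$

Condition 1 is independent of $A_t$ and has a fixed probability $\delta>0$. Therefore

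$$\delta\Pr(A_t)\le\Pr(\text{condition 2 fails})+\Pr\big(F(P_t)-F(P_{t+N})\ge\varepsilon\big)\to0.$$

By Lemma 1, the restrictions involving $L$ discard probability $O(L^{-2})$, uniformly in $t$. Letting $L\to\infty$ completes the proof. □

Call $F$ *strictly quasiconvex* if $F(y)<\max\{F(x),F(z)\}$ whenever $y$ lies strictly between distinct points $x$ and $z$. Every strictly convex function has this property. Let $S=\{F\le1+\max_KF\}$, a compact set containing $K$. For strictly quasiconvex $F$, compactness gives for each $\varepsilon>0$ a $\gamma>0$ such that

$$x,z\in S,\quad y\in[x,z],\quad |y-x|,|y-z|\ge\varepsilon\quad\Longrightarrow\quad F(y)<\max\{F(x),F(z)\}-\gamma.\tag{11}$$

For such objectives the best positions necessarily slow down.

**Lemma 3.** *Assume (A), and let $F$ be strictly quasiconvex. Then $G_{t+1}-G_t\to0$ and $c_1(P_{t+1}-P_t)\to0$ in probability.*

**Proof.** Let $\theta(\eta)$ be the supremum, over all lines and all $v\in F(K)$, of the length of the part of the line on which $|F-v|\le\eta$. If $\eta\le\min\{1,\gamma/2\}$, then by (11) this part contains no three points with mutual distances at least $\varepsilon$. It is then covered by two intervals of length $2\varepsilon$. Thus $\theta(\eta)\to0$ as $\eta\to0$.

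Put $\sigma_t=c_1|X_t-P_t|+c_2|X_t-G_t|$. If $\sigma_t\ge\varepsilon$, one of the particle's random numbers in step $t$ has a coefficient of magnitude at least $\varepsilon/(2\sqrt D)$. Given the past and the other random numbers, $X_{t+1}$ is uniform on a segment of at least that length. Hence

$$\Pr\big(\sigma_t\ge\varepsilon,\ |F(X_{t+1})-F(P_t)|\le\eta\big)\le\frac{2\sqrt D\,\theta(\eta)}{\varepsilon}.\tag{12}$$

For any sequence of events $A_t$, say that $\xi_t\to\xi$ *on $A_t$* if $(\xi_t-\xi)\mathbf 1_{A_t}\to0$ in probability. Then

$$F(X_{t+1})\to\ell\text{ on }A_t\quad\Longrightarrow\quad\sigma_t\to0\text{ on }A_t\quad\Longrightarrow\quad F(X_t)\to\ell\text{ on }A_t.\tag{13}$$

The first implication follows from (12) and $F(P_t)\to\ell$, by letting $t\to\infty$ and then $\eta\to0$. For the second, $c_2>0$ gives $X_t-G_t\to0$ on $A_t$, and we use (9) and uniform continuity of $F$ near $K$.

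Now take $A_t=\{P_{t+1}\ne P_t\}$. On this event $X_{t+1}=P_{t+1}$, so $F(X_{t+1})\to\ell$ on $A_t$. Apply (13), and then apply it again with the time index shifted by one. This gives $\sigma_t\to0$, $F(X_t)\to\ell$ and $F(X_{t-1})\to\ell$ on $A_t$. Consider the point

$$y_t=\frac{X_{t+1}+\omega X_{t-1}}{1+\omega}\in[X_{t-1},X_{t+1}].$$

By (1), $|y_t-X_t|\le\sigma_t$, so $F(y_t)\to\ell$ on $A_t$ as well. The probability that $A_t$ occurs with an endpoint outside $S$ tends to zero, since $\ell\le\max_KF$. Because $|y_t-X_{t+1}|\le|y_t-X_{t-1}|$, (11) forces $y_t-X_{t+1}\to0$ on $A_t$.

It follows that $X_{t+1}-X_t$, $X_{t+1}-G_t$ and $c_1(X_{t+1}-P_t)$ all tend to zero on $A_t$. The personal best moves only on $A_t$, and then to $X_{t+1}$. The global best moves only to the new position of one of the $M$ particles for which this event occurs. Both assertions follow. □

**Theorem 4.** *Assume (A).*

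*(a) If $F$ is strictly quasiconvex and $c_1>0$, then $P_t-G_t\to0$ in probability.*

*(b) If $G_t$ converges almost surely, in particular if it is constant, then $F(P_t)-F(G_t)\to0$ almost surely. If its limit is the unique global minimizer of $F$, then $P_t$ converges almost surely to that point.*

**Proof.** (a) By Lemma 3, Lemma 2 applies with $u=1$. The point $Z_t$ divides $[P_t,G_t]$ in a fixed positive ratio. By (9) and (11), for each $\varepsilon>0$ there is $\gamma>0$ such that $|P_t-G_t|\ge\varepsilon$ implies $F(P_t)-F(Z_t)>\gamma$. The probability of the latter event tends to zero.

(b) Lemma 2 with $u=0$ gives $F(P_t)-F(G_t)\to0$ in probability. This sequence converges on every run, so its limit is almost surely zero. In the last case, every accumulation point of the bounded sequence $P_t$ is a global minimizer, and uniqueness gives convergence. □

### 3.4. Convergence analysis of the whole swarm

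**Theorem 5.** *Assume (A), and suppose that either*

*(a) $F$ is strictly quasiconvex, or*

*(b) $G(t)$ converges almost surely to the unique global minimizer of $F$.*

*Then $E|X_i(t)-G(t)|^2\to0$ for every particle $i$.*

**Proof.** In case (a), Lemma 3 gives $G_{t+1}-G_t\to0$ in probability. Also $c_1(P_t-G_t)\to0$ in probability, by Theorem 4(a) if $c_1>0$ and trivially otherwise. In case (b), the same two limits follow from the hypothesis and Theorem 4(b). Lemma 1 now applies. □

Case (a) makes no assumption on the motion of the best positions. It covers the sphere function in every dimension and for every swarm size. It does not assert that $G(t)$ itself converges or approaches a minimizer. Whenever $G(t)$ does converge almost surely, boundedness shows that every particle converges in mean square to the same limit.

The example at the start of Section 3.3 satisfies (A) and has a convex objective. It shows that neither "strictly" in (a) nor "unique" in (b) can be deleted.

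## 4. Parameter selection guidelines

Theorems 3 and 5 use the same region, $0\le\omega<1$ and $\Delta>0$, except that Theorem 5 also requires $c_2>0$. The condition $0<\Delta<c_2^2(1+\omega)/6$ of [5] implies $c_2>0$. Hence Theorem 5 covers every tuple proposed there, and under its hypotheses the upper bound on $\Delta$ is unnecessary. For example, $\omega=1/2$ and $c_1=c_2=1$ give $\Delta=3/4$, which exceeds the old bound $1/4$.

For $c_1=c_2=c$, Eq. (3) reduces to

$$\Delta=\frac c6\big(12(1-\omega^2)-c(7-5\omega)\big),$$

and the region takes its familiar form [1,9]:

$$0\le\omega<1,\qquad 0<c<\frac{12(1-\omega^2)}{7-5\omega}.$$

## 5. Conclusions

With fixed best positions, a particle's limiting variance is the variance $q$ of one random impulse times the total mean square response $(1+\omega)/\Delta$. Identity (7) evaluates this total and yields the convergence condition, which proves the variance theorem of [5] in full.

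The unrestricted swarm convergence claim of [5] is false. Under (A), mean square convergence to the current global best holds in the two cases of Theorem 5. Whether the global best itself must converge for strictly quasiconvex objectives is not settled here.
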